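# Second-Order Coverage and Sample Size of a Sequential Fixed-Width Interval for the Gini Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chattopadhyay and De proposed a purely sequential confidence interval of width $2d$ for the Gini index and proved that it is first-order efficient and asymptotically consistent. We find the next term in both results. The coverage probability is the nominal level plus an explicit multiple of $d^2$, up to $o(d^2)$. The expected sample size is the optimal fixed sample size plus an explicit constant, up to $o(1)$. We assume a moment of order greater than four and a density near one quantile. No parametric model or negative moment is needed. The coverage correction can have either sign. A calibration computed from the pilot sample removes it, or makes the coverage exceed the nominal level for all small $d$, at a bounded cost in expected sample size.

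**Keywords:** Coverage probability, Edgeworth expansion, fixed-width confidence interval, Gini index, stopping rule, U-statistics.

**Classification:** 62L12, 62G15, 62E20, 60G40.

## 1. Introduction

Income inequality is most often reported through the Gini index. If $X,X_1,X_2,\dots$ are independent nonnegative incomes with distribution $F$, the index is
$$G=\frac{\Delta}{2\mu},\qquad \Delta=E|X_1-X_2|,\quad \mu=EX .$$
Its usual estimator from $j$ observations is
$$\widehat G_j=\frac{\widehat\Delta_j}{2\bar X_j},\qquad \widehat\Delta_j=\binom j2^{-1}\sum_{i<l\le j}|X_i-X_l| .$$

A survey planner may want the error to be less than $d$ with probability $1-\alpha$. The number of observations needed depends on $F$, so it has to be learned during sampling. Chattopadhyay and De (2015) gave a stopping rule for this purpose, in the tradition of Chow and Robbins (1965) and Sproule (1985). They proved that the ratio of its expected sample size to the optimal one tends to 1, and that its coverage tends to $1-\alpha$. They assume a fourth moment and, for efficiency, a negative moment of order greater than four. Darku et al. (2020) and Shivam et al. (2026) extended the method to complex surveys, and the theory there is also of first order. For the related point estimation problem, De and Chattopadhyay (2017) report simulations suggesting a bounded excess sample size.

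First-order results do not say whether the interval undercovers, or by how much. For a normal mean, Simons (1968) and Woodroofe (1977) answered such questions using the independence of the sample mean and the stopping time. That independence fails in nonparametric problems. There, Csenki (1980) and Mukhopadhyay (1981) bounded the coverage error of Chow–Robbins rules by $O(d^{1/2-\varepsilon})$. Mukhopadhyay and Datta (1996) obtained a second-order lower bound on coverage for a different rule for the mean. Aras and Woodroofe (1993) and de la Peña and Lai (1997) expanded moments of stopped averages and stopped U-statistics. Woodroofe and Keener (1987) and Lai and Wang (1994) expanded distributions of stopped random walks. Their results do not cover the Gini index, because neither $\widehat G_j$ nor its variance estimator is a smooth function of finitely many sample means.

This article determines the $d^2$ term of the coverage probability for the rule of Chattopadhyay and De. The main step is a two-term Edgeworth expansion for a U-statistic evaluated at the stopping time. The fixed-sample counterpart is due to Bickel, Götze and van Zwet (1986).

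Several devices in the proof are borrowed. We linearize the ratio as in Fieller (1954) and split off a smooth part of $F$ as in Bally and Caramellino (2016). We average over small perturbations of the data, an idea related to Bismut (1981) and to the very weak expansions of Woodroofe (1986). One estimate uses the queueing argument of Kingman (1962).

Section 2 states the problem. Section 3 gives the procedure and the theorems, Section 4 works out an example, and Section 5 concludes. The proofs are in the Appendix.

## 2. Problem Statement and Optimal Sample Size

Fix $\alpha\in(0,1)$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and put $z=\Phi^{-1}(1-\alpha/2)$. The goal is
$$P(|\widehat G_N-G|<d)\ge 1-\alpha \tag{1}$$
with a small sample size $N$. We make two assumptions.

**(A1)** $EX^p<\infty$ for some $p>4$.

**(A2)** There is a point $x_0$ with $F(x_0)=(1+G)/2$, and a bounded open interval $I\ni x_0$ on which $F$ has a density bounded away from $0$ and $\infty$.

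Outside $I$ the distribution may have atoms, including one at zero. The gamma, log-normal and Pareto populations simulated by Chattopadhyay and De satisfy both assumptions.

Put $\ell(x)=E|x-X|$. The asymptotic variance of $\sqrt j(\widehat G_j-G)$ is (Xu, 2007)
$$\xi^2=\xi^2(F)=\mu^{-2}E\{\ell(X)-G(X+\mu)\}^2,$$
which is positive under (A2). The normal approximation gives the optimal fixed sample size
$$C=z^2\xi^2/d^2 .$$
We do not round $C$, since rounding matters at the order studied here.

The second-order terms involve the functions
$$\psi(x)=\frac{\ell(x)-G(x+\mu)}{\mu\xi},\qquad w(x)=\frac x\mu-1,\qquad q(x,y)=\frac{|x-y|-\ell(x)-\ell(y)+\Delta}{\mu\xi},$$
$$a(x)=E\,q(x,X)\psi(X),\qquad Y=\psi^2-1+2a-2r\psi-2w,\qquad\text{where } r=E\psi w .$$
Inside an expectation, functions are evaluated at $X$ and kernels at $(X_1,X_2)$. The function $\xi\psi$ is the influence function of $G$, and $Y$ is that of $\log\xi^2$. Define
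$$\kappa=E\psi^3,\quad \lambda=E\psi a,\quad \beta=E\psi Y=\kappa+2\lambda-4r,\quad \gamma=r-\frac\kappa3-\frac\lambda2,\quad \nu=EY^2,$$
$$\chi=2\{E(a-w)^2+2E\psi^2(a-w)-1-5\lambda r+9r^2-2r\kappa\},$$
$$b=Eq^2-6Eaw-4E\psi^2w+4Ew^2+6r^2-2+\frac{1+2G^2Ew^2}{\xi^2},$$
$$\rho=\frac{1+\nu}2-\sum_{k\ge1}\frac1k\,E\Big(\sum_{i\le k}Y(X_i)-k\Big)^+ . \tag{2}$$
Here $b$ is a bias constant of the variance estimator. The number $\rho\ge0$ is the limiting mean overshoot of the random walk with steps $1-Y(X_i)$ (Woodroofe, 1982, Chapter 2). Finally, let
$$\begin{aligned}\Lambda=\Lambda(F)={}&\gamma^2z^4-\Big(10\gamma^2+6\beta\gamma-\frac{2r\kappa}3+\frac{E\psi^4}6+\frac\chi2\Big)z^2-b-\rho+\frac{Eq^2+E\psi^4-\chi}2\\&-2EwY-Ew^2+2r^2+2r(12\gamma+5\beta)+6\beta^2+18\beta\gamma+15\gamma^2 .\end{aligned}\tag{3}$$

## 3. The Sequential Estimation Procedure

Let $\ell_{ij}=(j-1)^{-1}\sum_{l\le j}|X_i-X_l|$ and $\widehat\tau_j=j^{-1}\sum_{i\le j}X_i\ell_{ij}$. Let $S_j^2$ and $s_j^2$ be the sample variances, with divisor $j-1$, of the $X_i$ and of the $\ell_{ij}$. The variance estimator of Chattopadhyay and De is
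$$V_j^2=\frac{\widehat\Delta_j^2S_j^2}{4\bar X_j^4}-\frac{\widehat\Delta_j\widehat\tau_j}{\bar X_j^3}+\frac{\widehat\Delta_j^2}{\bar X_j^2}+\frac{s_j^2}{\bar X_j^2}.$$
The pilot size is $m=\lceil\max(4,z/d)\rceil$. Let $K=K_d$ be any measurable function of $X_1,\dots,X_m$ with $|K|\le\log m$, and define
$$N_d=\min\{j\ge m:\ j\ge (z/d)^2(V_j^2+j^{-1})+K\}. \tag{4}$$
Sampling continues while $\bar X_j=0$. The choice $K=0$ is the rule of Chattopadhyay and De.

### 3.1 Implementation and Characteristics

**Stage 1.** Draw the pilot sample and compute $K$.

**Stage 2.** Add one observation at a time until the inequality in (4) holds. Report $(\widehat G_{N_d}-d,\widehat G_{N_d}+d)$.

**Theorem 1.** *Under (A1) and (A2), as $d\downarrow0$,*
$$EN_d=C+b+\rho-\nu+EK+o(1).$$

**Theorem 2.** *Under (A1) and (A2), as $d\downarrow0$,*
$$P(|\widehat G_{N_d}-G|<d)=1-\alpha+\frac{\phi(z)}{z\xi^2}\,(EK-\Lambda)\,d^2+o(d^2).$$

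Theorem 2 is the main result. For all small $d$, the original rule violates (1) if $\Lambda>0$ and satisfies it if $\Lambda<0$. Thus $\Lambda$ is the number of observations by which that rule falls short.

The shortfall can be estimated. Let $F_j$ denote the empirical distribution of $X_1,\dots,X_j$, and put $\Lambda(F_m)=0$ when it is undefined.

**Theorem 3.** *Assume (A1) and (A2), and fix $\varepsilon\ge0$. Let $K$ be the point of $[-\log m,\log m]$ nearest to $\Lambda(F_m)+\varepsilon$. Then*
$$P(|\widehat G_{N_d}-G|<d)=1-\alpha+\frac{\varepsilon\phi(z)}{z\xi^2}d^2+o(d^2),\qquad EN_d-C\to\Lambda+b+\rho-\nu+\varepsilon .$$
*In particular, the coverage error is $o(d^2)$ when $\varepsilon=0$. When $\varepsilon>0$, (1) holds for all sufficiently small $d$.*

## 4. A Worked Example

Let $F$ be exponential. Then $EX^{-1}=\infty$, so the negative moment condition of Chattopadhyay and De fails. By scale invariance take $\mu=1$. Then $G=1/2$, $\xi^2=1/12$, and
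$$\psi(x)=\sqrt3\,(x-3+4e^{-x}),\qquad a(x)=12\{(x-1)e^{-x}+e^{-2x}\}-1 .$$
The formula $EX^ke^{-lX}=k!/(l+1)^{k+1}$ gives the following values.

| $r$ | $\kappa$ | $\lambda$ | $E\psi^4$ | $Ew^2$ | $Eq^2$ | $Ea^2$ | $Eaw$ | $E\psi^2w$ | $E\psi^2a$ |
|---|---|---|---|---|---|---|---|---|---|
| $0$ | $\sqrt3$ | $-1/\sqrt3$ | $59/5$ | $1$ | $4$ | $7/15$ | $1/3$ | $4/3$ | $-3/10$ |

Hence $\beta=1/\sqrt3$, $\gamma=-\beta/2$, $\nu=112/15$, $\chi=-104/15$, $b=50/3$ and $EwY=0$. Therefore
$$\Lambda=\frac{z^4}{12}+\frac{5z^2}3-\frac{121}{20}-\rho,\qquad 0\le\rho\le\frac{127}{30}.$$
At the 90% level $\Lambda<-0.9$, and the original rule overcovers for small $d$. At the 99% level $\Lambda>4.4$, and it undercovers. The calibrated rule has
$$EN_d-C\to \frac{z^4}{12}+\frac{5z^2}3+\frac{63}{20}+\varepsilon,$$
which is about $17.9+\varepsilon$ observations at the 99% level.

As a check on (3), formally take $q=w=0$, $b=0$ and $\psi$ standard normal. This corresponds to estimating a normal mean. It gives $\Lambda=(5+z^2)/2-\rho$ and $EN_d-C\to\rho-2$, in agreement with Woodroofe (1977).

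## 5. Concluding Remarks

The effect of sequential sampling on the Gini interval can be computed to second order without a model for incomes. It can also be corrected at a bounded expected cost.

The results are asymptotic for each fixed $F$, and we claim no uniformity over populations. Condition (A2) is not needed for the first-order theory. The constant $\Lambda$ involves fourth moments, so (A1) is close to the weakest moment condition under which the formula is meaningful. Our proof does not cover $p=4$.

## 6. Appendix

We may assume $p\le5$. The symbol $\lesssim$ hides constants independent of $d$. The exponent $c>0$ depends only on $p$ and may change from line to line. For a function $y$, write $\bar y_j=j^{-1}\sum_{i\le j}y(X_i)$. A symmetric kernel is *canonical* if its mean in each argument is zero.

Besides the classical inequalities of Doob, Burkholder, Rosenthal, von Bahr–Esseen and Berry–Esseen, we use two published results.

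**(ES)** Let $U$ be a function of independent variables, and let $U^{(i)}$ result from replacing the $i$th by an independent copy. For $s\ge2$,
$$\|U-EU\|_s\lesssim\Big\|\Big\{\sum_i(U-U^{(i)})^2\Big\}^{1/2}\Big\|_s$$
(Boucheron et al., 2005, Theorem 2).

**(R)** Suppose a renewal process has bounded steps whose law has an absolutely continuous component. Then its overshoot converges in total variation, exponentially fast in the level, to the stationary law, which has a bounded density (Asmussen, 2003, Section VII.2).

Since $\ell_{ij}=j\,\ell_{F_j}(X_i)/(j-1)$, substitution gives
$$V_j^2=\Big(\frac j{j-1}\Big)^3\Big\{\xi^2(F_j)+\frac{2G(F_j)\operatorname{Cov}_{F_j}(X,\ell_{F_j}(X))}{j\bar X_j^2}\Big\}\ge\xi^2(F_j). \tag{5}$$
The inequality follows from $2G\operatorname{Cov}(X,\ell)\ge-\operatorname{Var}(\ell-GX)$.

Let $H(x,y,y')$ be the symmetrization of the vector
$$(x,\ x^2,\ |x-y|,\ x|x-y|,\ |x-y||x-y'|).$$
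Put $H(F)=\int H\,dF^3$, $H_j=H(F_j)$ and $H^{(1)}(x)=3\{EH(x,X_1,X_2)-H(F)\}$. By (5),
$$v_j:=(V_j^2+j^{-1})/\xi^2=\Gamma(H_j,1/j),$$
where $\Gamma$ is smooth near $(H(F),0)$ and equals $1$ there. The rule stops when $Z_j:=j-Cv_j-K\ge0$.

From $|\ell(x)-x|\le\mu$ we get $|q(x,y)|\lesssim1+\min(x,y)$, so $a$ is bounded. Also $\psi(x)=(1-G)x/(\mu\xi)+O(1)$ with $G<1$. Thus $Y(x)/x^2$ has a positive limit at infinity, and $Y$ is bounded below.

**Lemma 1.** *(a) There is a canonical kernel $Y_2$ with $|Y_2(x,y)|\lesssim(1+x^2)(1+y^2)$ such that, for signed measures $D$ of total mass zero with a finite second moment,*
$$\xi^2(F+tD)/\xi^2=1+t\int Y\,dD+\frac{t^2}2\iint Y_2\,dD\,dD+O(t^3).$$
*Moreover, $E\,Y_2(X_1,X_2)\psi(X_1)\psi(X_2)=\chi$ and $\frac12EY_2(X,X)+\Gamma_0=b$, where $\Gamma_0$ is the derivative of $\Gamma$ in its last argument at $(H(F),0)$.*

*(b) The functions $\psi'$ and $Y'$ are continuous and linearly independent on $I$.*

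*Proof.* (a) Taylor's formula for $\Gamma$ gives an expansion of this form and the bound on $Y_2$. To identify the coefficients, write $D[y]=\int y\,dD$ and $Dq(x)=\int q(x,y)D(dy)$. We use
$$\frac{|x-y|-G(x+y)}{\mu\xi}=\psi(x)+\psi(y)+q(x,y).$$
Replace $F$ by $F+tD$ in the numerator of $\psi$, keeping the denominator fixed. Up to $O(t^3)$, the result is
$$\psi+t\{Dq-D[\psi](1+w)\}-t^2\{(\tfrac12D[Dq]-D[\psi]D[w])(2+w)+D[\psi]D[w]\}.$$
Square this, integrate against $F+tD$, and divide by $(1+tD[w])^2$. The coefficient of $t$ is $D[Y]$. That of $t^2$ is
$$\begin{aligned}&E(Dq-wD[\psi])^2-D[\psi]^2+3D[w]^2+6rD[\psi]D[w]-rD[Dq]\\&\qquad+2D[\psi\,Dq]-2D[\psi]D[\psi w]-2D[w]D[\psi^2+2a].\end{aligned}$$
Taking $dD=\psi\,dF$ gives $\chi/2$. Next take $D=\delta_x-F$, average over $x$, and use $q(x,x)=-2\psi(x)-2G(1+w(x))/\xi$. This gives
$$\tfrac12EY_2(X,X)=Eq^2-6Eaw-4E\psi^2w+4Ew^2+6r^2-5-2Gr/\xi .$$
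By (5), $\Gamma_0=3+2Gr/\xi+(1+2G^2Ew^2)/\xi^2$. The sum is $b$.

(b) On $I$, the function $\psi'=(2F-1-G)/(\mu\xi)$ is Lipschitz and vanishes only at $x_0$. Also $a'(x)=2E\{\psi(X)1(X\le x)\}/(\mu\xi)$, so $a''=\psi\psi''$ almost everywhere. Hence $Y''=2\psi'^2+(4\psi-2r)\psi''$.

Suppose $Y'=k\psi'$ on $I$ for a constant $k$. Then the Lipschitz function $\psi'^2(4\psi-2r-k)$ has derivative zero, and it vanishes at $x_0$. This forces $\psi$ to be constant on $I$, a contradiction. ∎

**Truncation.** Fix $\delta\in(0,1/20)$ with $(\frac12-2\delta)p>2$. Put
$$n=\lfloor C\rfloor,\qquad M=n^{1/2-2\delta},\qquad n_\pm=n\pm\lceil n^{1-\delta}\rceil,\qquad \mathcal J=\{n_-,\dots,n_+\}.$$
From now on a superscript $\circ$ marks the original data and law. We set $X_i=\min(X_i^\circ,M)$, and all functions and constants except $\rho$ refer to the truncated law. The symbol $N_d$ still denotes the original stopping time.

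The first $2n$ observations are unchanged with probability $1-O(n^{-1-c})$. Truncation changes $G$ by $O(M^{1-p})=o(n^{-3/2})$ and $\xi^2$ by $O(M^{2-p})=o(n^{-1})$. It changes $C$, $EK$ and the other constants by $o(1)$. Since $Y$ is the gradient of $\Gamma$ applied to $H^{(1)}$, we also have $|Y-Y^\circ|\lesssim n^{-c}(1+x^2)$. Define
$$N=\min\{j\ge n_-:Z_j\ge0\}\wedge n_+,\qquad R=Z_N,\qquad \zeta_j=(j-C)/C .$$

**Linearization.** For $|x|\le2z$, put
$$\sigma_x^2=E(\psi-xw/\sqrt C)^2,\qquad g=\frac{\psi-xw/\sqrt C}{\sigma_x},\qquad q_*=\frac q{\sigma_x},\qquad a_*(y)=Eq_*(y,X)g(X),$$
$$B_j=\frac{\sqrt C}{j(j-1)}\sum_{i<l\le j}q_*(X_i,X_l),\qquad T_j=\sqrt C\,\bar g_j+B_j .$$
The Hoeffding decomposition of $\widehat\Delta_j-2(G+x\xi/\sqrt C)\bar X_j$ shows that, when $\bar X_j>0$,
$$\widehat G_j\le G+x\xi/\sqrt C\iff T_j\le x/\sigma_x . \tag{6}$$
It also shows that $T_j/\sqrt C$ is an affine function of $H_j$ with bounded coefficients. All estimates below are uniform in $x$.

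Write $U\prec V$, or $U=O_\prec(V)$, if $\|U/V\|_s\lesssim n^\varepsilon$ for every fixed $s\ge1$ and $\varepsilon>0$. This relation is preserved by products and by maxima of polynomially many terms. Call an event *negligible* if its probability is $O(n^{-s})$ for every $s$. If $U\prec V$, then $|U|\le n^\varepsilon V$ outside a negligible event. Polynomially bounded variables can be ignored on negligible events.

**Lemma 2.** *Let $\bar q_j(y)=j^{-1}\sum_{i\le j}q_*(X_i,y)$. Uniformly for $j\in\mathcal J$,*
$$T_j\prec1,\qquad B_j,\ \bar a_{*j},\ \bar q_j(X_{j+1})\prec n^{-1/2},\qquad \bar Y_j\prec n^{-2\delta},$$
$$T_j-T_n\prec n^{-\delta/2},\qquad B_j-B_n,\ \bar a_{*j}-\bar a_{*n}\prec n^{-1/2-\delta/2}.$$
*On an event $\mathcal E$ with negligible complement,*
$$|H_j-H(F)|\lesssim n^{-3\delta/2},\qquad |Z_j-(j-C)|\lesssim n^{1-3\delta/2}\qquad(n/2\le j\le2n), \tag{7}$$
$$|Z_j-Z_{j-1}-1+Y(X_j)|\le n^{-\delta/2}(1+X_j^2),\qquad |T_j-T_{n_-}|\le n^{-\delta/3}\qquad(j\in\mathcal J). \tag{8}$$

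*Proof.* Rosenthal's inequality gives $\sum_{i\le2n}(1+X_i^2)\prec n$. It also shows that a sum of $k$ centered terms of at most linear growth is $\prec k^{1/2}+M$.

Conditioning on $X_l$ therefore gives $\sum_{i<l}q_*(X_i,X_l)\prec n^{1/2}$. These sums are martingale differences in $l$. By Burkholder's inequality, a block of $k$ of them is $\prec(nk)^{1/2}$. This proves the assertions about $T$, $B$, $\bar a_*$ and $\bar q$.

Consider a V-statistic whose kernel is $O(1+x^2+y^2+y'^2)$. By (ES) and $X_i^4\le M^2X_i^2$, it differs from its population value by $O_\prec(M/\sqrt n)=O_\prec(n^{-2\delta})$. This gives (7) and the bound on $\bar Y_j$.

Apply the same estimate, conditionally on $X_j$, to the kernel $H(X_j,\cdot,\cdot)/(1+X_j^2)$. We obtain
$$j(H_j-H_{j-1})=H^{(1)}(X_j)+O_\prec\big(n^{-2\delta}(1+X_j^2)\big).$$
The mean value theorem for $\Gamma$ and $C/j=1+O(n^{-\delta})$ now give the first part of (8). ∎

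**Lemma 3.** *$P(N_d\ne N)\lesssim n^{-1-c}$ and $E|N_d-N|\to0$.*

*Proof.* We first use the original data. Put $\omega_j=\int|F_j^\circ-F^\circ|\,dx$. Then $E\omega_j\le j^{-1/2}\int\{F^\circ(1-F^\circ)\}^{1/2}dx$, and (ES) gives $\|\omega_j\|_p\lesssim j^{-1/2}$. Since $\omega_j$ is a reverse submartingale, for each $\varepsilon>0$,
$$P\Big(\sup_{j\ge m}\omega_j>\varepsilon\Big)\lesssim m^{-p/2}\lesssim n^{-p/4}.$$
Under convergence of distribution functions in $L^1$, the quantities $\mu$ and $G$ converge and $\ell$ converges uniformly. By Fatou's lemma, $\xi^2$ is lower semicontinuous. So, by (5), outside an event of probability $O(n^{-p/4})$ we have $v_j\ge3/4$ for all $j\ge m$. In that case $N_d>n/2$. Together with (7) and the truncation bound, this proves the first claim.

For the original data, (ES) also gives $\|H_j^\circ-H(F^\circ)\|_{p/2}\lesssim j^{-1/2}$. Thus $P(N_d>j)\lesssim j^{-p/4}$ for $j\ge2n$. Hence
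$$E|N_d-N|\le2nP(N_d\ne N)+E(N_d-2n)^+\to0. \qquad∎$$

Let $\mathcal F_j$ be generated by the first $j$ original observations, and let $E_j$ denote the corresponding conditional expectation. For a canonical kernel $k$, put $Q(k)=n^{-1}\sum_{i<l\le n}k(X_i,X_l)$.

**Lemma 4.**

*(a)* $E\big[1_{\mathcal E}\max_{j\in\mathcal J}|v_j-1-\bar Y_j-\{b+Q(Y_2)\}/n|\big]\lesssim n^{-1-c}$.

*(b) On $\mathcal E$ we have $0\le R\lesssim1$. Moreover,* $E|E_{n_-}(R1_{\mathcal E})-\rho|\lesssim n^{-c}$.

*(c)* $\|\zeta_N-\bar Y_n\|_2+\|\max_{j\in\mathcal J}|\bar Y_j-\bar Y_n|\|_2\lesssim n^{-1/2-c}$.

*Proof.* (a) Decompose $H_j-H(F)$ into canonical V-statistics of orders $k=1,2,3$. Their kernels are square integrable, including on the diagonals. Separating the diagonal terms and applying Doob's inequality to the resulting U-statistics shows that the maximum over $\mathcal J$ of the $k$th part has $L^2$ norm $O(n^{-k/2})$. On $\mathcal E$, Taylor's formula gives
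$$v_j=1+\bar Y_j+\frac{\Gamma_0}j+\frac1{2j^2}\sum_{i,l\le j}Y_2(X_i,X_l)+\text{remainder}.$$
The cubic part of the remainder is at most a constant times $n^{-3\delta/2}|H_j-H(F)|^2$. The maximum of the other parts has mean $O(n^{-3/2})$.

The off-diagonal sum of $Y_2$ is a martingale, and its oscillation over $\mathcal J$ has $L^2$ norm $O(n^{1-\delta/2})$. The variable $Y_2(X,X)$ has a bounded moment of order $p/4>1$. By the von Bahr–Esseen and Doob inequalities, its sample average is within $O(n^{-c})$ of its mean in $L^1$, uniformly over $\mathcal J$. Lemma 1(a) finishes the proof.

(b) By (8) and the quadratic growth of $Y$, the increments of $Z_j$ are bounded above on $\mathcal E$. By (7), $Z_{n_-}<0<Z_{n_+}$. Hence $0\le R\lesssim1$.

Let $L=n^{c_0}$, with $c_0>0$ small, and let $\tau=\min\{j\ge n_-:Z_j\ge-L\}\wedge n_+$. On $\mathcal E$ we have $Z_\tau=-L+O(1)$ and $\tau+2L\le n_+$. The walk
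$$U_i=\sum_{l\le i}\{1-Y^\circ(X^\circ_{\tau+l})\}$$
is independent of $\mathcal F_\tau$. By Chebyshev's inequality, the following hold outside an event of probability $O(1/L)$:
$$U_{\lfloor2L\rfloor}\ge3L/2,\qquad \sum_{l\le2L}\{1+(X_{\tau+l}^{\circ})^2\}\lesssim L .$$
None of these observations is then truncated. If $c_0$ is small enough, (8) gives $|Z_{\tau+i}-Z_\tau-U_i|<1/L$ for $i\le2L$.

Let $R'$ be the overshoot of $U$ above the level $-Z_\tau-1/L$ when that level is at least $L/2$, and let $R'=0$ otherwise. On the events just described, $R'>2/L$ implies that the two processes cross at the same step. Then $|R-R'|\le2/L$.

The steps of $U$ are bounded above. They have an absolutely continuous component by Lemma 1(b). So do the ladder heights, as one sees by drawing the first step from that component. By (R), $P(R'\le2/L)\lesssim1/L$ and $E|E(R'\mid\mathcal F_\tau)-\rho|\lesssim1/L$. This proves (b).

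(c) The second term is bounded by Doob's inequality. On $\mathcal E$,
$$\zeta_N-\bar Y_N=v_N-1-\bar Y_N+(R+K)/C. \tag{9}$$
By (a) and (b), the left side has $L^1$ norm $O(n^{-1}\log n)$. It is also $\prec n^{-\delta}$. Its $L^2$ norm is therefore $O(n^{-1/2-c})$. ∎

### 6.1 Proof of Theorem 1

When $N<n$, read $\sum_{j=n}^{N-1}$ as $-\sum_{j=N}^{n-1}$. We have $E_j(\bar Y_{j+1}-\bar Y_j)=-\bar Y_j/(j+1)$. Optional stopping at the bounded times $N$ and $n$, followed by Lemma 4(c), gives
$$E\bar Y_N=-E\sum_{j=n}^{N-1}\frac{\bar Y_j}{j+1}=-E\bar Y_n^2+O(n^{-1-c})=-\frac\nu n+O(n^{-1-c}).$$
By (9) and Lemma 4(a, b),
$$E(\zeta_N-\bar Y_N)=\frac{b+\rho+EK}C+O(n^{-1-c}).$$
Add the two equations, multiply by $C$, and apply Lemma 3. ∎

### 6.2 Proof of Theorem 2

Lemma 5 expands the characteristic function of $T_N$ at low frequencies. Lemma 6 shows that higher frequencies do not matter. Put
$$\kappa_*=Eg^3,\qquad \lambda_*=Ega_*,\qquad \beta_*=EgY,\qquad \chi_*=E\,Y_2(X_1,X_2)g(X_1)g(X_2),$$
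$$k_3=\kappa_*+3\lambda_*,\qquad k_4=Eg^4-3+12Eg^2a_*+12Ea_*^2,\qquad k_{21}=EY(g^2+2a_*)+\chi_*,$$
and
$$c_1=-\beta_*,\qquad c_2=\frac{Eq_*^2}4+\nu+3\beta_*^2-k_{21}-\frac{b+\rho+EK}2,$$
$$c_3=\frac{k_3-3\beta_*}6,\qquad c_4=\frac{k_4}{24}-3\beta_*c_3+\frac\nu8-\frac{k_{21}}4 .$$

**Lemma 5.** *There is a constant $k_0$ such that, for $u=it$ with $|t|\le n^{1/10}$,*
$$Ee^{uT_N}=e^{u^2/2}\Big\{1+\frac{c_1u+c_3u^3}{\sqrt C}+\frac{c_2u^2+c_4u^4+c_3^2u^6/2}C\Big\}+O\big((1+|u|)^{k_0}n^{-1-c}\big).$$

*Proof.* In this proof every error bound may contain a fixed power of $1+|u|$.

*Step 1: fixed-sample formulas.* Let $A=\sqrt n\,\bar g_n$, $W=\sqrt n\,\bar Y_n$ and $Q=Q(q_*)$. Write $V\rightsquigarrow P$ if $E(Ve^{uA})=e^{u^2/2}P(u)$ up to the stated error. Then
$$1\rightsquigarrow1+\frac{\kappa_*u^3}{6\sqrt n}+\frac1n\Big\{\frac{(Eg^4-3)u^4}{24}+\frac{\kappa_*^2u^6}{72}\Big\}$$
with error $O(n^{-1-c})$. With error $O(n^{-1/2-c})$,
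$$W\rightsquigarrow\beta_*u+\frac{3u^2Eg^2Y+\beta_*\kappa_*u^4}{6\sqrt n},\qquad Q\rightsquigarrow\frac{\lambda_*u^2}2+\frac{6u^3Eg^2a_*+\lambda_*\kappa_*u^5}{12\sqrt n}.$$
With error $O(n^{-c})$,
$$W^2\rightsquigarrow\nu+\beta_*^2u^2,\qquad WQ\rightsquigarrow uEa_*Y+\frac{\beta_*\lambda_*u^3}2,\qquad W\sqrt n\,\bar a_{*n}\rightsquigarrow Ea_*Y+\beta_*\lambda_*u^2,$$
$$Q^2\rightsquigarrow\frac{Eq_*^2}2+u^2Ea_*^2+\frac{\lambda_*^2u^4}4,\qquad Q(Y_2)\rightsquigarrow\frac{\chi_*u^2}2 .$$

To prove these, expand the sums and group the terms according to which indices coincide. For an index occurring exactly once, centering allows $e^{ug/\sqrt n}$ to be replaced by $e^{ug/\sqrt n}-1$. For example,
$$E(Qe^{uA})=\frac{n-1}2\big(Ee^{ug/\sqrt n}\big)^{n-2}E\Big[q_*(X_1,X_2)\prod_{i=1}^2\big(e^{ug(X_i)/\sqrt n}-1\big)\Big].$$
Taylor's formula then gives the stated errors. Indeed, $g$ and $q_*$ have bounded moments of order $p>4$, and $Y$ and $Y_2$ have bounded moments of order $p/2>2$.

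Because $g/\sqrt n$ is bounded, the same formulas hold for $|\operatorname{Re}u|\le1$ and $|\operatorname{Im}u|\le2n^{1/10}$. Cauchy's formula allows them to be differentiated. Thus $V\rightsquigarrow P$ implies
$$V(A-u)\rightsquigarrow P',\qquad V(A-u)^2\rightsquigarrow P''+P. \tag{10}$$

*Step 2: comparison of the times $N$ and $n$.* The increment $d_j=T_{j+1}-T_j$ is exactly
$$d_j=\frac{\sqrt C\,\{g(X_{j+1})+\bar q_j(X_{j+1})\}-T_j-B_j}{j+1}.$$
Let $\epsilon_j=n^{-1-\delta}(|\zeta_j|+|\bar Y_j|+n^{-1/2})$. By Lemma 2, up to errors $O_\prec(\epsilon_j)$,
$$E_jd_j=\frac{-T_j+\zeta_jT_j-B_j}C,\qquad E_jd_j^2=\frac{1-2\zeta_j+2\bar a_{*j}}C,\qquad E_jd_j^3=\frac{\kappa_*}{C^{3/2}} .$$
Also $E_jd_j^4\prec n^{-2}$, $E_j\{|Y(X_{j+1})|d_j^2\}\prec n^{-1}$, and
$$E_j\{Y(X_{j+1})d_j\}=\beta_*C^{-1/2}+O_\prec(n^{-1/2-\delta}).$$

Put $f(y)=e^{uy}$, $\mathcal Lf=\frac12f''-yf'$ and $f_1=\mathcal Lf$. Define
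$$\Theta_j=f(T_j)-(\zeta_j-\bar Y_j)f_1(T_j).$$
Taylor's formula shows that $E_j(\Theta_{j+1}-\Theta_j)$ equals, up to $O_\prec(\epsilon_j)$,
$$\frac1C\Big\{\zeta_j(yf'-f''-\mathcal Lf_1)+\bar Y_j(\mathcal Lf_1-f_1)-B_jf'+\bar a_{*j}f''+\frac{\kappa_*f'''/6+\beta_*f_1'}{\sqrt C}\Big\}\Big|_{y=T_j}. \tag{11}$$

Sum over $j$ between $n$ and $N$. There are at most $C|\zeta_N|+2$ terms, and $|\zeta_j|\le|\zeta_N|+O(1/n)$ for each of them. By Lemma 4(c), the errors contribute $O(n^{-1-c})$ in expectation. By Lemmas 2 and 4(c), each of the following replacements has the same cost:

- replace $T_j$, $B_j$, $\bar a_{*j}$ and $\bar Y_j$ by $A$, $Q/\sqrt n$, $\bar a_{*n}$ and $\bar Y_n$;
- replace $C^{-1}\sum1$ by $\bar Y_n$, and $C^{-1}\sum\zeta_j$ by $\bar Y_n^2/2$.

Put $\pi=u^2/2+u(A-u)$. At $y=A$,
$$f_1=-\pi f,\qquad yf'-f''=u(A-u)f,\qquad \mathcal Lf_1=\{\pi^2+u(A-u)\}f,\qquad f_1'=-u(\pi+1)f.$$
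Optional stopping therefore gives $E\Theta_N-E\Theta_n=n^{-1}E(Ve^{uA})+O(n^{-1-c})$, where
$$V=W^2\Big\{\frac{\pi^2}2+\pi+u(A-u)\Big\}-\beta_*uW(\pi+1)+W\Big(-uQ+u^2\sqrt n\,\bar a_{*n}+\frac{\kappa_*u^3}6\Big).$$
By Step 1 and (10),
$$V\rightsquigarrow(\nu+3\beta_*^2)u^2+\Big(\frac{3\beta_*^2}2+\frac\nu8+\frac{\beta_*k_3}6\Big)u^4+\frac{\beta_*^2u^6}8 . \tag{12}$$

*Step 3: the remaining terms.* By the definition of $\Theta$,
$$\begin{aligned}Ef(T_N)={}&(E\Theta_N-E\Theta_n)+E\{f(T_n)-\zeta_nf_1(T_n)\}\\&+E\{\bar Y_nf_1(T_n)+(\zeta_N-\bar Y_N)f_1(T_N)\}.\end{aligned}$$
We have $T_n=(1-\zeta_n/2)(A+Q/\sqrt n)+O_\prec(n^{-3/2})$ and $\zeta_n=O(1/n)$. The terms containing $\zeta_n$ cancel to the required order, since $E\{f''(A)-Af'(A)\}=O(n^{-c})$. Expanding in $Q/\sqrt n$, the second term is, up to $O(n^{-1-c})$,
$$e^{u^2/2}\Big\{1+\frac{k_3u^3}{6\sqrt n}+\frac1n\Big(\frac{u^2Eq_*^2}4+\frac{k_4u^4}{24}+\frac{k_3^2u^6}{72}\Big)\Big\}. \tag{13}$$

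In the third term, use (9) and Lemma 4(a). In the product with $b+Q(Y_2)$, replace $T_N$ by $A$. In the product with $R$, replace it by $T_{n_-}$ and use Lemma 4(b). In the product with $K$, replace it by $n^{-1/2}\sum_{m<i\le n}g(X_i)$, which is independent of $K$. Each replacement changes the argument by $O_\prec(n^{-c})$.

Since $f_1=(u^2/2-u\partial_u)f$, Step 1 shows that the third term is
$$-e^{u^2/2}\{u^2P(u)/2+uP'(u)\}+O(n^{-1-c}), \tag{14}$$
where
$$P(u)=\frac{\beta_*u}{\sqrt n}+\frac1n\Big(b+\rho+EK+\frac{k_{21}u^2}2+\frac{\beta_*k_3u^4}6\Big).$$
Adding the contributions (12)–(14) proves the lemma. ∎

**Lemma 6.** *Fix $\eta\in(0,\delta/3)$ and put $h=n^{-\eta}$. There is a smooth function $\Psi$ such that*
$$\sup_y|P(T_N\le y)-\Psi(y)|\lesssim h/n,\qquad \sup_y|\Psi^{(k)}(y)|\lesssim nh^{-k}\quad\text{for each }k\ge1 .$$

*Proof.* *Step 1: perturbing the data.* By Lemma 1(b), there are smooth functions $\pi_1,\pi_2\ge0$, compactly supported in $I$, with the following properties. Their sum is at most the density $F'$. The matrix $\mathbf M$ with columns $\int(\psi^{\circ\prime},Y^{\circ\prime})^\top\pi_l\,dx$ is invertible. It suffices to take small bumps around two points where the vectors $(\psi^{\circ\prime},Y^{\circ\prime})$ are independent.

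Attach to each $X_i$ with $i>m$ a mark $e_i\in\mathbb R^2$, keeping the marked observations independent. Given $X_i$, the mark is the $l$th unit vector with probability $\pi_l(X_i)/F'(X_i)$, and is zero otherwise. Put $e_i=0$ for $i\le m$, and include the marks in $\mathcal F_j$. For $\theta\in\mathbb R^2$ with $|\theta|\le1$, define
$$X_i(\theta)=X_i+\theta\cdot e_i/\sqrt n .$$
Write $H_j(\theta)$, $T_j(\theta)$, $Z_j(\theta)$ and $N(\theta)$ for the statistics computed from these data. The offset $K$ does not depend on $\theta$.

For $i>m$, the law of $X_i(\theta)$ has density $1+\varpi_\theta$ with respect to $F$, where
$$\varpi_\theta(x)=\sum_l\frac{\pi_l(x-\theta_l/\sqrt n)-\pi_l(x)}{F'(x)}\,1(x\in I).$$
The function $\sqrt n\,\varpi_\theta$ and all its $\theta$-derivatives are bounded. The likelihood ratio $\Pi_\theta$ of the first $n_+$ observations satisfies
$$E\Pi_\theta\Pi_{\theta'}=(1+E\varpi_\theta\varpi_{\theta'})^{n_+-m}.$$
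The right side has bounded derivatives of every order, so each derivative of $\Pi_\theta$ is bounded in $L^2$. Hence $\theta\mapsto P(T_{N(\theta)}(\theta)\le y)$ has bounded derivatives of every order, uniformly in $n$ and $y$.

Take a smooth signed function $\mathcal K$, compactly supported in the open unit disc, with integral $1$ and vanishing moments of orders $1,\dots,\lceil2/\eta\rceil$. Put $\mathcal K_h(\theta)=h^{-2}\mathcal K(\theta/h)$. Taylor's formula gives
$$P(T_N\le y)=E\int\mathcal K_h(\theta)\,1\{T_{N(\theta)}(\theta)\le y\}\,d\theta+O(n^{-2}). \tag{15}$$

*Step 2: smooth substitutes.* Let $|\theta|<h$ and $s=h/\sqrt n$. Let $\dot H_j$ be the formal derivative of $H_j(\theta)$ with respect to $\theta/\sqrt n$ at zero, with $\operatorname{sgn}0=0$. Define
$$\widetilde H_j(\theta)=H_j(0)+(\dot H_j-E\dot H_j)\theta/\sqrt n+EH_j(\theta)-EH_j(0).$$
Let $\widetilde T_j$ and $\widetilde Z_j$ be obtained from $T_j$ and $Z_j$ by substituting $\widetilde H_j$ for $H_j$.

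The kernel of $\dot H_j$ has linear growth, so (ES) gives $\dot H_j-E\dot H_j\prec n^{-1/2}$. The mean $EH_j(\theta)$ is a function of $\theta/\sqrt n$ with bounded derivatives of every order, because differentiation falls on the $\pi_l$. Moreover, uniformly for $j\in\mathcal J$ and $|\theta|<h$,
$$\sqrt n\,\partial_{\theta_l}EH_j(\theta)=-\int H^{(1)}\pi_l'\,dx+o(1).$$

The difference $H_j(\theta)-\widetilde H_j(\theta)$ is the centered V-statistic formed from the first-order Taylor remainder of $H$. That remainder is at most a constant times
$$(1+x+y+y')\big[s^2+s\,1\{\text{two arguments lie in }I\text{ within }2s\text{ of each other}\}\big].$$
Since the density is bounded on $I$, the largest number of the first $2n$ observations in a subinterval of length $4s$ is $\prec ns$. Replacing the $i$th marked observation by a copy $(X_i',e_i')$ therefore changes the V-statistic by $O_\prec(s^2(1+X_i+X_i')/n)$. By (ES),
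$$H_j(\theta)-\widetilde H_j(\theta)\prec s^2n^{-1/2}=h^2n^{-3/2}.$$
Both functions have polynomially bounded Lipschitz constants, so a grid argument makes this uniform in $\theta$.

Consequently, on an event $\mathcal E'\subset\mathcal E$ with negligible complement, the following hold for all $i,j\in\mathcal J$ and $|\theta|<h$.

**(P1)** $|T_j(\theta)-\widetilde T_j(\theta)|\le h/n$ and $|Z_j(\theta)-\widetilde Z_j(\theta)|\le h/\sqrt n$.

**(P2)** The map $\theta\mapsto(\widetilde T_j(\theta),-\widetilde Z_i(\theta)/\sqrt n)$ has Jacobian matrix $\mathbf M+o(1)$ and bounded derivatives of each positive order. It is thus a diffeomorphism onto its image and changes areas by bounded factors.

**(P3)** For a constant $A_0$, we have $|T_j(\theta)-T_{n_-}|\le A_0h$ and $|Z_j(\theta)-Z_j|\le A_0h\sqrt n$.

**(P4)** With $\nabla$ denoting the backward difference in $j$,
$$|\nabla T_j(\theta)|\lesssim\frac{1+X_j}{\sqrt n},\qquad |\nabla Z_j(\theta)-\nabla Z_j|\lesssim s(1+X_j^2).$$

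For (P3) and (P4), note that the sample second moments are bounded on $\mathcal E$. Direct inspection of the kernel gives
$$|H_j(\theta)-H_j|\lesssim s,\qquad |\nabla H_j(\theta)|\lesssim\frac{1+X_j^2}n,\qquad |\nabla H_j(\theta)-\nabla H_j|\lesssim\frac{s(1+X_j)}n .$$
In the middle bound, $X_j^2$ can be replaced by $X_j$ for the two components entering $T_j$. Now use (8) and the smoothness of $\Gamma$.

*Step 3: bracketing the stopping time.* Put $\omega(x)=1-Y(x)-2\eta_0(1+x^2)$, where the constant $\eta_0>0$ is so small that $E\omega\ge1/2$. This function is bounded above and has a bounded second moment. Define
$$\tau=\min\{j\ge n_-:Z_j\ge-A_0h\sqrt n\}\wedge n_+,\qquad U_j=\sum_{\tau<l\le j}\omega(X_l),$$
$$\tau'=\min\{j\ge\tau:U_j\ge2A_0h\sqrt n\}\wedge n_+,\qquad D_j=\max_{\tau\le i\le j}(U_i-U_j).$$
On $\mathcal E'$, by (8) and (P4),
$$\omega(X_l)+\eta_0(1+X_l^2)\le\nabla Z_l(\theta)\lesssim1 . \tag{16}$$
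Together with (7) and (P3), this gives $\tau\le N(\theta)\le\tau'$ and $0\le Z_{N(\theta)}(\theta)\lesssim1$.

Wald's identity gives $E(\tau'-\tau\mid\mathcal F_\tau)\lesssim h\sqrt n$. Also $D_{j+1}=(D_j-\omega(X_{j+1}))^+$, so
$$E_j(D_{j+1}^2-D_j^2)\le-D_j+E\omega^2\qquad\text{on }\{\tau\le j\}.$$
Sum this up to $\tau'$, starting from $D_\tau=0$. Since $X_{j+1}$ is independent of $\mathcal F_j$, we obtain
$$E\Big[1+\sum_{\tau\le j<\tau'}(1+D_j)(1+X_{j+1})\,\Big|\,\mathcal F_\tau\Big]\lesssim h\sqrt n . \tag{17}$$

*Step 4: freezing the running maximum.* Work on $\mathcal E'$. First replace $T_{N(\theta)}(\theta)$ by $\widetilde T_{N(\theta)}(\theta)$ in (15). If this changes the indicator, then for some $j\in[\tau,\tau']$,
$$|\widetilde T_j(\theta)-y|\le h/n,\qquad |\widetilde Z_j(\theta)|\lesssim1 .$$
By (P2), for each $j$ such $\theta$ fill an area $O(hn^{-3/2})$.

Next use the identity
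$$1\{\widetilde T_{N(\theta)}\le y\}=1\{\widetilde T_\tau\le y\}+\sum_{\tau\le j<\tau'}1\Big\{\max_{\tau\le i\le j}Z_i(\theta)<0\Big\}\big(1\{\widetilde T_{j+1}\le y\}-1\{\widetilde T_j\le y\}\big), \tag{18}$$
where each $\widetilde T$ is evaluated at $\theta$. Let $i(j)$ be the first maximizer of $Z_i(0)$ over $\tau\le i\le j$. If $i$ maximizes $Z_i(\theta)$ over this range, for any $\theta$, then (16) gives
$$\eta_0\sum_{i<l\le j}(1+X_l^2)\le U_i-U_j\le D_j .$$
Apply this to the maximizers at $0$ and at $\theta$, and use (P4) for the indices between them. It follows that
$$0\le\max_{\tau\le i\le j}Z_i(\theta)-Z_{i(j)}(\theta)\lesssim sD_j .$$

In (18), replace the indicator involving the maximum by $1\{\widetilde Z_{i(j)}(\theta)<0\}$. The $j$th summand changes only where
$$|\widetilde Z_{i(j)}(\theta)|/\sqrt n\lesssim(1+D_j)h/n,\qquad |\widetilde T_j(\theta)-y|\lesssim(1+X_{j+1})/\sqrt n .$$
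By (P2), this region has area $O\big(hn^{-3/2}(1+D_j)(1+X_{j+1})\big)$.

By (P1) and (P3), neither replacement has any effect unless $|T_{n_-}-y|\le2A_0h$. This event belongs to $\mathcal F_\tau$. Its probability is $O(h)$, by the Berry–Esseen theorem and $B_{n_-}\prec n^{-1/2}$. Using $|\mathcal K_h|\lesssim h^{-2}$ and (17), the total change in (15) is at most a constant times
$$h^{-2}\cdot hn^{-3/2}\cdot h\sqrt n\cdot h=h/n .$$

Let $\Psi(y)$ be the expectation, restricted to $\mathcal E'$, after both replacements. For each outcome, the quantity being averaged is a sum of $O(n)$ terms
$$\pm\int\mathcal K_h(\theta)\,1\{\widetilde Z_i(\theta)<0\}\,1\{\widetilde T_j(\theta)\le y\}\,d\theta ,$$
and one term without the first indicator. The indices depend on neither $\theta$ nor $y$.

Change variables by (P2). The measure $\mathcal K_h\,d\theta$ acquires a smooth density, with support of diameter $O(h)$ and $k$th derivatives $O(h^{-2-k})$. Each term therefore has $k$th derivative $O(h^{-k})$ in $y$. This proves the lemma. ∎

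**Completion of the proof.** Define
$$\mathsf E(y)=\Phi(y)-\phi(y)\Big\{\frac{c_1+c_3(y^2-1)}{\sqrt C}+\frac{c_2y+c_4(y^3-3y)+\frac12c_3^2(y^5-10y^3+15y)}C\Big\}.$$
Its Fourier–Stieltjes transform is the main term in Lemma 5.

Take a Schwartz function whose Fourier transform is supported in $[-1,1]$ and equals $1$ near zero. All its moments of positive order vanish. Rescale it to width $h^2$. By Taylor's formula and Lemma 6, convolution with this kernel changes $\Psi$ and $\mathsf E$ by $O(n^{-2})$. It therefore changes $P(T_N\le y)-\mathsf E(y)$ by $O(h/n)$.

The convolved difference involves only frequencies $|t|\le h^{-2}$. The two transforms differ by $O(n|t|)$, and we use this bound for $|t|\le n^{-3}$. For the other frequencies we use Lemma 5. Fourier inversion bounds the convolved difference by $O(h^{-2k_0}n^{-1-c}\log n)$. Neither $k_0$ nor this $c$ depends on $\eta$. Choosing $\eta$ small gives
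$$\sup_y|P(T_N\le y)-\mathsf E(y)|\lesssim n^{-1-c}. \tag{19}$$
The same estimate follows for $P(T_N<y)$.

We have $G^\circ\pm d=G+x_\pm\xi/\sqrt C$ with $x_\pm=\pm z+o(1/n)$. By (6), (19) and Lemma 3, the coverage probability is, up to $o(1/n)$, the difference between the values of $\mathsf E(x/\sigma_x)$ at $x=z$ and $x=-z$. The coefficients of $\mathsf E$ also depend on $x$.

Put $\epsilon=C^{-1/2}$, $k=\gamma+r$ and $J=\psi^2-1+2a=Y+2r\psi+2w$. Expanding the definitions gives
$$x/\sigma_x=x+rx^2\epsilon+\tfrac12(3r^2-Ew^2)x^3\epsilon^2+O(\epsilon^3),$$
$$c_1=-\beta-x\epsilon\dot\beta+O(\epsilon^2),\qquad c_3=k+x\epsilon\dot k+O(\epsilon^2),$$
where
$$\dot\beta=r\beta-EwY,\qquad \dot k=r(3k+\beta)-r^2-Ew^2 .$$
Up to $O(\epsilon)$, we have $k_4=3EJ^2-2E\psi^4$ and $k_{21}=EJY+\chi$. Hence, to the same order,
$$c_2=\frac{Eq^2}4+3\beta^2-2r\beta-2EwY-\chi-\frac{b+\rho+EK}2,$$
$$c_4=\frac{3r^2+Ew^2}2-\frac{E\psi^4}{12}-3\beta k-\frac\chi4 .$$

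The terms of order $\epsilon$ are even in $x$ and cancel. The coverage probability is therefore
$$\begin{aligned}1-\alpha+\frac{2\phi(z)}C\Big[&-\frac{(k-r)^2}2z^5+\Big\{\frac{3r^2-Ew^2}2-r(3k+\beta)-\dot k-c_4+5k^2\Big\}z^3\\&+\Big\{\dot\beta+\dot k-c_2+3c_4-\frac{15k^2}2\Big\}z\Big]+o(1/n).\end{aligned}$$
Substitute the expressions above and use $4\gamma+\beta=-\kappa/3$. The bracket becomes $z(EK-\Lambda)/2$, with $\Lambda$ as in (3). The truncated constants converge to the original ones, and $z/C=d^2/(z\xi^2)$. This proves Theorem 2. ∎

### 6.3 Proof of Theorem 3

We return to the original law. Fix $p'\in(4,p)$, and consider distributions converging weakly to $F$ with bounded moments of order $p'$. Their functions $\psi,w,q,a,Y$ converge locally uniformly, with common growth bounds. Hence every expectation in (3) converges, and so does each term of the series (2).

With $s=p'/2>2$, Rosenthal's inequality bounds the $k$th term of that series by
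$$k^{-s}E\Big|\sum_{i\le k}Y(X_i)\Big|^s\lesssim k^{-s/2},$$
uniformly along the sequence. Thus $\Lambda$ converges to $\Lambda(F)$.

It follows that for each $\varepsilon'>0$ there is $\eta'>0$ such that $|\Lambda(F_m)-\Lambda|\le\varepsilon'$ whenever
$$\sup_x|F_m(x)-F(x)|\le\eta'\qquad\text{and}\qquad\int x^{p'}dF_m\le EX^{p'}+1 .$$
By the Dvoretzky–Kiefer–Wolfowitz and von Bahr–Esseen inequalities, these conditions fail with probability $O(m^{-c})$. Since $|K|\le\log m$, we obtain $EK\to\Lambda+\varepsilon$. Theorems 1 and 2 complete the proof. ∎
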